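# On the limits of support conditions for relaxed vectorial variational problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For scalar problems relaxed by Young measures, Mach proved that the Weierstrass maximum principle is equivalent to conditions involving the integrand, its derivative and its convex envelope only on the support of the measure. We examine how far this extends to $m\times n$ matrices, for compactly supported measures and the maximum principle with minors. The strongest first order condition of this kind is still sufficient for $2\times2$ matrices. It is insufficient whenever $m,n\ge2$ and $m+n\ge6$, in particular for $3\times3$ matrices: a strictly polyconvex $C^1$ integrand can vanish, with its derivative, on the support of a non-trivial laminate. For $m\ge6$, $n\ge2$, two smooth polyconvex integrands can agree outside an arbitrarily small ball about the barycenter of a gradient Young measure that is optimal for only one of them. For measures that need only satisfy the minors relations, this happens as soon as $m,n\ge2$ and $m+n\ge5$, which completes the classification in that class. For gradient Young measures, the $3\times2$ and $2\times3$ cases are settled only under additional assumptions.

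*Keywords:* Young measures; Weierstrass maximum principle; Polyconvexity; Laminates

## Introduction

The Weierstrass maximum principle for a relaxed variational problem compares the phases of a microstructure with every other value of the gradient. For scalar problems, Mach showed that this global inequality can be replaced by a support condition and an independence identity of the type used by Demoulini (cf. Ref. [1, Theorem 8] and Ref. [2]). These use only the integrand, its derivative and its convex envelope at the phases actually present. This article asks whether such a replacement is possible for systems. There the maximum principle involves the minors of the gradient, and it is necessary for optimality when the quasiconvex envelope is polyconvex (cf. Ref. [3]).

The independence identity alone is known to be too weak for systems. Müller and Šverák, and then Székelyhidi for polyconvex integrands, found non-optimal laminates compatible with the Euler–Lagrange equation (cf. Refs. [4,5]). One may hope to exclude them by adding further identities. Indeed, De Lellis, De Philippis, Kirchheim and Tione proved that, once inner variations are included, a strictly polyconvex $C^1$ integrand admits no non-degenerate configuration of the finite type used in those constructions (cf. Ref. [6], and Ref. [7] for an extension).

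We show that no list of additional identities on the support can work in general. First we identify the strongest necessary condition that uses only values and first derivatives there. It is sufficient for $2\times2$ matrices, and for laminates of finite order in all dimensions (Theorem 4). For $m,n\ge2$ and $m+n\ge6$ we then construct a laminate of infinite order on whose support a strictly polyconvex $C^1$ integrand and its derivative vanish (Theorem 7). This measure satisfies the identities coming from both outer and inner variations, but it is not optimal. For $m\ge6$, $n\ge2$, even complete knowledge of a smooth integrand outside a small ball about the barycenter does not decide optimality (Theorem 9).

The measure in Theorem 9 is the complex version of Šverák's example (cf. Ref. [8] and Ref. [9, Chapter 4]); the two integrands are what we add. Building a polyconvex function from strict inequalities between tangent null Lagrangians is an idea from Ref. [5]. Two related results concern different questions. Kristensen proved that quasiconvexity of a function is not a local property (cf. Ref. [10]), whereas our integrands are polyconvex and the property tested belongs to the measure. Jakimiuk, Kolasiński and Leśniak showed that strict polyconvexity does not imply the atomic condition (cf. Ref. [11]); there the measures need not come from gradients.

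Two questions remain open for gradient Young measures: the general $3\times2$ and $2\times3$ cases, and whether the integrand in Theorem 7 can be smooth. Our positive results concern the polyconvex envelope only.

## 1. Relaxation of the vectorial variational problem

The conditions to be compared are pointwise in $x$, so we suppress the dependence of the integrand on $x$ and $u$. Let $F\in C^1(\mathbb R^{m\times n})$ satisfy
$$c|A|^p-C\le F(A)\le C(1+|A|^p)\tag{1}$$
for some $p>1$ and $c,C>0$. On a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, the relaxed problem is
$$\text{minimize }\ \tilde\Phi(u,\nu):=\int_\Omega\int F(A)\,\nu_x(dA)\,dx,\tag{2}$$
where $u\in W^{1,p}(\Omega;\mathbb R^m)$, $u|_{\partial\Omega}=u_D$, and $\{\nu_x\}$ is a $W^{1,p}$ gradient Young measure with barycenters $\nabla u(x)$.

Let $M(A)\in\mathbb R^\kappa$ be the vector of all minors of $A$. A function $\lambda_0+\lambda\cdot M$ is *polyaffine*. A function $G\circ M$ is *(strictly) polyconvex* if $G$ is (strictly) convex. We write $F^{pc}$ and $F^{qc}$ for the polyconvex and quasiconvex envelopes, and use the following standard facts (cf. Ref. [12, Chapter 5]).

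- A finite function is polyconvex if and only if it is touched from below at every point by a polyaffine function.
- Polyaffine functions are affine along rank-one lines.
- Translates and partial derivatives of polyaffine functions are polyaffine.

From now on $\nu$ is a compactly supported probability measure on $\mathbb R^{m\times n}$, with barycenter $\bar\nu$ and support $K$. We consider three classes
$$\mathcal L\subset\mathcal G\subset\mathcal P .$$
The class $\mathcal P$ is defined by the *minors relations* $\int M\,d\nu=M(\bar\nu)$. The class $\mathcal G$ consists of the homogeneous gradient Young measures, which are characterized by Jensen's inequality for quasiconvex functions (cf. Ref. [13]). A *laminate of finite order* arises from a Dirac mass by finitely many splittings of atoms along rank-one lines, each preserving the barycenter. The class $\mathcal L$ of *laminates* consists of their weak\* limits with uniformly bounded supports.

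Let $\mathcal Q$ be the linear span of the $2\times2$ minors. For $q\in\mathcal Q$ put
$$q(X,Y):=q(X+Y)-q(X)-q(Y).$$
We call $q$ *simple* if $q(X)=\det(PXR)$ for some $P\in\mathbb R^{2\times m}$ and $R\in\mathbb R^{n\times2}$. If $m+n=5$, every $q\in\mathcal Q$ is simple, because every 2-form on $\mathbb R^3$ is decomposable.

To arrange the growth condition (1), we use functions $\Theta_p\ge0$ that are convex, smooth, satisfy (1), and vanish on a ball about the origin containing the closed unit neighborhood of $K$.

One case of Theorem 4 uses the 0–1 law for planar quasiregular Young measures.

**Theorem 1** (Astala and Faraco [14], special case). *Let $\mu\in\mathcal G$ be a measure on $\mathbb R^{2\times2}$ supported in $\{Z:|Z|^2\le C\det Z\}$ for some $C>0$. If $\mu(\{0\})>0$, then $\mu=\delta_0$.*

## 2. Optimality conditions on the support of a Young measure

The *Weierstrass maximum principle* for $\nu$ requires a multiplier $\lambda\in\mathbb R^\kappa$ such that
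$$\max_{A}\{\lambda\cdot M(A)-F(A)\}=\int\{\lambda\cdot M(A)-F(A)\}\,\nu(dA).\tag{W}$$
Equivalently, some polyaffine $\ell\le F$ equals $F$ on $K$.

If $F^{qc}=F^{pc}$, a solution of problem (2) satisfies $\int F\,d\nu_x=F^{pc}(\nabla u(x))$ a.e. A polyaffine function touching $F^{pc}$ from below at $\nabla u(x)$ then yields (W). In the other direction, (W) and the minors relations give
$$\int F\,d\nu=\ell(\bar\nu)\le F(\bar\nu).\tag{3}$$

The *support condition* and the *independence identity* are
$$F=F^{pc}\quad\text{on }K,\tag{S}$$
$$\int F'(A):A\,\nu(dA)=\int F'(A)\,\nu(dA):\bar\nu.\tag{I}$$

**Theorem 2** (Mach [1, Theorem 8], pointwise form). *If $m=1$, then (W) is equivalent to (S) together with (I).*

This statement is false for all $m,n\ge2$ (cf. Ref. [5] or Example 11). We therefore strengthen (I) to the *tangency condition*
$$F=\ell\ \text{ and }\ F'=\ell'\ \text{ on }K,\quad\text{for some polyaffine }\ell.\tag{T}$$

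**Lemma 3.** *Let $\nu\in\mathcal P$.*

(i) *Condition (W) implies (S) and (T), and (T) implies (I).*

(ii) *If (S) and (T) hold, there is a smooth polyconvex $\tilde F$ satisfying (1) for some $p$, such that $(\tilde F,\nu)$ satisfies (W) and $\tilde F,\tilde F',\tilde F^{pc}$ agree with $F,F',F^{pc}$ on $K$.*

**Proof.** Under (W) we have $\ell\le F^{pc}\le F$, and $F-\ell$ attains its minimum $0$ on $K$. This gives (S) and (T). The function $\ell'(A):A$ and the entries of $\ell'(A)$ are polyaffine, so the minors relations turn (T) into (I). For (ii), take $\tilde F=\ell+\Theta_p$ with $p>\min(m,n)$. □

By (ii), every consequence of (W) that uses only $\nu$ and the values of $F,F',F^{pc}$ on $K$ follows from (S) and (T). So this pair is the most selective set of conditions of its kind. The next theorem gives cases in which it suffices.

**Theorem 4.** *Let $\nu\in\mathcal P$ satisfy (S) and (T). Then (W) holds in each of the following cases:*

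(i) *$\min(m,n)=1$ or $m=n=2$;*

(ii) *$\nu$ is a laminate of finite order;*

(iii) *$m+n=5$, $\nu\in\mathcal G$, and either $K$ is finite, or $\nu$ has an atom and $F'$ is locally Lipschitz.*

**Proof.** Subtracting the function $\ell$ of (T), we may assume that $F=0$ and $F'=0$ on $K$. By (S), for each $A\in K$ there is a polyaffine $\ell_A\le F$ with $\ell_A(A)=0$. Thus $\ell_A\le0$ on $K$, and
$$B\in K,\quad \ell_A(B)=0\quad\Longrightarrow\quad\ell_A'(B)=0,\tag{4}$$
since $B$ then minimizes $F-\ell_A$. It suffices to find one $A$ such that $\ell_A=0$ on $K$.

If $\min(m,n)=1$, then $\ell_A$ is affine, and (4) gives $\ell_A\equiv0$. If $\min(m,n)=2$, then (4) gives $\ell_A(B)=-q_A(B-A)$ with $q_A\in\mathcal Q$.

(i) Let $m=n=2$, so that $q_A=c_A\det$. We may assume that no $c_A$ is zero and that $K$ has more than one point. The only critical point of $\det$ is $0$. Hence (4) gives $c_A\det(B-A)>0$ for all distinct $A,B\in K$. Exchanging $A$ and $B$ shows that all $c_A$ have the same sign. This contradicts the identity
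$$\iint\det(B-A)\,\nu(dA)\,\nu(dB)=0,$$
which follows from the minors relations. (This averaging argument is from Ref. [15].)

(ii) Fix an atom $A$. For a node $C$ of the splitting tree, let $\nu_C$ be the normalized laminate descending from $C$. Suppose that $\ell_A=0$ on $\operatorname{supp}\nu_C$, as is true for the leaf $C=A$. By (4) and the minors relations for $\nu_C$, we have $\ell_A(C)=0$ and $\ell_A'(C)=0$.

The parent $D$ of $C$ lies on a rank-one line through $C$. Therefore $\int\ell_A\,d\nu_D=\ell_A(D)=0$. As $\ell_A\le0$ on $K$, it vanishes on $\operatorname{supp}\nu_D$. Finitely many such steps reach the root.

(iii) Let $\min(m,n)=2$ and let $A$ be an atom. We may assume $q_A\neq0$, so that $q_A(X)=\det(PXR)$ with $P,R$ of rank two. We claim that
$$|q_A'(B-A)|^2\le C\,q_A(B-A)\quad\text{for }B\in K.$$
For finite $K$ this follows from (4). If $F'$ is locally Lipschitz, it is the usual bound $|g'|^2\le Cg$ on compact sets, applied to $g=F-\ell_A\ge0$.

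Since $q_A'(X)=P^T\operatorname{cof}(PXR)R^T$, the image $\mu$ of $\nu$ under $B\mapsto P(B-A)R$ is supported in a set $\{|Z|^2\le C\det Z\}$. It has an atom at $0$. It belongs to $\mathcal G$, because composition with $X\mapsto PXR$ preserves quasiconvexity. By Theorem 1, $\mu=\delta_0$, so $\ell_A=0$ on $K$. □

In case (ii), the information travels along a rank-one segment ending at an atom. To defeat this argument we split both ends of every such segment, and repeat indefinitely.

Call two elements $(A,q)$, $(A',q')$ of $\mathbb R^{m\times n}\times\mathcal Q$ *twins* if $A'-A$ has rank one and $q'-q$ is simple (possibly zero). The following lemma is where the dimension enters.

**Lemma 5.** *Let $m,n\ge2$ and $m+n\ge6$, and let $(A,q)$, $(A',q')$ be twins. There are twins $(A_\pm,q_\pm)$ with midpoint $(A,q)$, and twins $(A'_\pm,q'_\pm)$ with midpoint $(A',q')$, arbitrarily close to these midpoints, such that*
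$$q_\sigma(A'_\tau-A_\sigma)>0,\qquad q'_\tau(A'_\tau-A_\sigma)>0\qquad\text{for all }\sigma,\tau\in\{\pm1\}.\tag{5}$$

**Proof.** After linear changes of coordinates in $\mathbb R^m$ and $\mathbb R^n$, we have $X:=A'-A=e_1\otimes e_1$. Identify $\mathbb R^{(m-1)\times(n-1)}$ with the matrices whose first row and first column vanish.

For $E\in\mathcal Q$ there is a matrix $\hat E$ in this subspace with $E(X,Y)=\hat E:Y$. If $E=\det(P\,\cdot\,R)$, then
$$E(X,b\otimes k)=\det(Pe_1,Pb)\,\det(R^Te_1,R^Tk).$$
Hence $\hat E$ has rank at most one for simple $E$, and every rank-one matrix in the subspace arises in this way.

We choose linearly independent matrices $Y=b\otimes k$ and $Y'=b'\otimes k'$ in the subspace such that
$$\hat q:Y=\hat q:Y'=\hat q':Y'=0.\tag{6}$$

- If $m\ge4$, take any $k=k'\ne0$. Choose $b'\ne0$ orthogonal to $\hat qk$ and $\hat q'k$, and choose $b\perp\hat qk$ independent of $b'$. This is possible because $m-1\ge3$. The case $n\ge4$ is symmetric.
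- If $m=n=3$, the $2\times2$ matrix $\hat q'-\hat q$ is singular. Take $k'\neq0$ in its kernel and $k$ independent of $k'$. Then take non-zero $b'\perp\hat qk'$ and $b\perp\hat qk$.

In each case either $b,b'$ or $k,k'$ are independent. So there are simple $E,E'$ with
$$\hat E:Y=\hat E':Y'=1,\qquad \hat E:Y'=\hat E':Y=0.$$
For small $\varepsilon,\delta,t>0$ put
$$A_\sigma=A+\sigma t\delta Y,\quad q_\sigma=q-\sigma\varepsilon E,\qquad A'_\tau=A'+\tau tY',\quad q'_\tau=q'+\tau\varepsilon E'.$$
These are two pairs of twins, and $A'_\tau-A_\sigma=X+t(\tau Y'-\sigma\delta Y)$. Every form in $\mathcal Q$ vanishes at $X$. Thus (6) gives
$$q_\sigma(A'_\tau-A_\sigma)=t\delta\varepsilon+O(t^2),\qquad q'_\tau(A'_\tau-A_\sigma)=t(\varepsilon-\sigma\delta\,\hat q':Y)+O(t^2).$$
Choose first $\varepsilon$, then $\delta$ with $\delta|\hat q':Y|<\varepsilon$, and finally $t$ small. □

**Lemma 6.** *Let $m,n\ge2$ and $m+n\ge6$. There are a laminate $\nu$ with barycenter $0$, whose support is a Cantor set $K\not\ni0$, and a continuous map $K\ni A\mapsto q_A\in\mathcal Q$ such that*
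$$q_A(B-A)>0\quad\text{for all }A\in K,\ B\in K\cup\{0\},\ B\ne A.\tag{7}$$

**Proof.** To each non-empty finite word $w$ in the signs $\pm$ we assign a point $(A_w,q_w)$ and a closed ball $U_w$ centered at it, of radius at most $2^{-|w|}$. Start with the twins $(\pm e_1\otimes e_1,0)$ and balls of radius $1/2$.

Suppose that the points and balls of index $w+$ and $w-$ are given, and that the two points are twins. By Lemma 5, split them into points of index $w{+}\sigma$ and $w{-}\tau$ lying in the interiors of $U_{w+}$ and $U_{w-}$. Choose the four new balls inside their parent balls, and so small that (5) persists:
$$q(B-A)>0,\quad q'(B-A)>0\qquad\text{for }(A,q)\in U_{w+\sigma},\ (B,q')\in U_{w-\tau}.\tag{8}$$

Each infinite word $\omega$ determines a limit point $(A_\omega,q_\omega)$, which depends continuously on $\omega$. Applying (8) at the first position where two words differ gives
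$$q_\omega(A_{\omega'}-A_\omega)>0\quad\text{for }\omega\ne\omega'.$$
In particular, $\omega\mapsto A_\omega$ is a homeomorphism onto a Cantor set $K$. This defines $q_A$ and proves (7) for $B\in K$.

The measures $2^{-j}\sum_{|w|=j}\delta_{A_w}$ are laminates of finite order with barycenter $0$. They converge to the image $\nu$ of the uniform product measure on infinite words. Thus $\nu\in\mathcal L$ and $\operatorname{supp}\nu=K$. Finally, the minors relations give
$$q_A(0-A)=\int q_A(B-A)\,\nu(dB)>0\quad\text{for }A\in K.$$
This completes (7) and shows that $0\notin K$. □

**Theorem 7.** *Let $m,n\ge2$ and $m+n\ge6$. There are a laminate $\nu$ with barycenter $0$ and a strictly polyconvex $F\in C^1(\mathbb R^{m\times n})$, satisfying (1) with $p=2\min(m,n)$, such that*
$$F=0\ \text{ and }\ F'=0\ \text{ on }\operatorname{supp}\nu,\qquad F(0)<0.$$
*In particular, (S) and (T) hold and (W) fails.*

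**Proof.** Take $\nu$ and $q_A$ from Lemma 6. Let $L_A$ be the affine function on $\mathbb R^\kappa$ with $L_A(M(B))=-q_A(B-A)$. Its coefficients are continuous in $A$.

*Step 1: strictly convex pieces.* For $t>0$, let $\rho(t)$ be the minimum of $1$ and
$$\inf\{q_A(B-A):A\in K,\ B\in K\cup\{0\},\ |M(B)-M(A)|\ge t\}.$$
By (7) and compactness, $\rho$ is positive and non-decreasing. Put
$$\psi(t)=c\int_0^t(t-s)\rho(s)\,ds,\qquad g_A(\xi)=L_A(\xi)+\psi(|\xi-M(A)|).$$
Each $g_A$ is $C^1$ and strictly convex. Since $\psi(t)\le ct^2\rho(t)/2$, a sufficiently small $c>0$ gives
$$g_A(M(A))=0,\qquad g_A(M(B))<0\quad\text{for }B\in K\cup\{0\},\ B\ne A.\tag{9}$$

*Step 2: a differentiable maximum.* Let $K_w\subset K$ correspond to the infinite words beginning with $w$. For fixed $j$, the sets $K_w$ with $|w|=j$ form a partition of $K$ into relatively open compact sets.

By (9) and compactness, we can choose $\eta_j>0$ with the following two properties:

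- $\sum_j\eta_j<-\max_{A\in K}g_A(M(0))$;
- $2\sum_{i\ge j}\eta_i\le-g_A(M(B))$ whenever $A,B$ lie in different sets of the $j$-th partition.

For probability measures $\mu$ on $K$, define
$$\Gamma(\mu)=\sum_{j\ge1}\eta_j\Big(1-\sum_{|w|=j}\mu(K_w)^2\Big),\qquad G(\xi)=\max_\mu\Big\{\int g_A(\xi)\,\mu(dA)+\Gamma(\mu)\Big\}.$$
The functional $\Gamma$ is weak\* continuous. It is strictly concave, because the numbers $\mu(K_w)$ determine $\mu$. So the maximizer is unique for each $\xi$, and Danskin's theorem on the derivative of a maximum gives $G\in C^1$.

The function $G$ is strictly convex, being an attained maximum of strictly convex functions. The first property of the $\eta_j$ gives $G(M(0))<0$.

*Step 3: values on $K$.* Fix $B\in K$, and let $K^j$ be the set of the $j$-th partition containing $B$. Then
$$1-\sum_{|w|=j}\mu(K_w)^2\le1-\mu(K^j)^2\le2\mu(K\setminus K^j).$$
The second property of the $\eta_j$ now gives
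$$\Gamma(\mu)\le\int2\sum_{j:\,A\notin K^j}\eta_j\ \mu(dA)\le-\int g_A(M(B))\,\mu(dA).$$
Thus $G(M(B))\le0$. The choice $\mu=\delta_B$ shows that $G\circ M\ge-q_B(\,\cdot-B)$ everywhere. Hence both $G\circ M$ and its derivative vanish at $B$.

Finally, $-C(1+|\xi|)\le G(\xi)\le C(1+|\xi|^2)$. So $F=G\circ M+\Theta_p$ has all the stated properties. It satisfies (S) because it is polyconvex, and (T) with $\ell=0$. It violates (3). □

We next show that higher derivatives on the support do not help either. Let $\mathbb F=\mathbb R$ and $m\ge3$, or $\mathbb F=\mathbb C$ and $m\ge6$, and let $n\ge2$. Identify the upper left $3\times2$ block of $A$ (in the complex case, the $6\times2$ block) with three rows $A_1,A_2,A_3\in\mathbb F^2$. Indices are taken modulo 3.

Put $k_1=(1,0)$, $k_2=(0,1)$, $k_3=(-1,-1)$, so that $\det(k_j,k_{j+1})=1$. For $z\in\mathbb F^3$, let $[z]$ be the matrix with $A_j=z_jk_j$ and all other entries zero. Every matrix has an orthogonal decomposition $A=[z(A)]+N(A)$. Define
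$$d_j(A)=\det(A_{j+1},A_{j+2}),\qquad H(A)=\Big(N(A),\ \big(d_j(A)-\overline{z_j(A)}\big)_{j=1}^3\Big),$$
$$K=\{[z]:|z_1|=|z_2|=|z_3|=1,\ z_1z_2z_3=1\},\qquad f=|H|^2+\Theta_4.$$

The real components of $H$ are polyaffine, so $f$ is smooth and polyconvex. The equations $z_{j+1}z_{j+2}=\bar z_j$ force each $|z_j|^2$ to equal $s:=z_1z_2z_3$. Then $s^3=s^2$. Consequently, $H$ and $f$ vanish exactly on $K\cup\{0\}$. Every matrix in $K$ has norm 2.

**Lemma 8.** *There are $c>0$ and $r\in(0,1/2]$ such that, whenever $\operatorname{dist}(A,K)<r$, some polyaffine $\ell_A$ satisfies*
$$\ell_A(A)=f(A),\qquad f(B)\ge\ell_A(B)+c|B-A|^2\quad\text{for all }B.$$

**Proof.** For $A_0=[z^0]\in K$, put $q_{A_0}=\operatorname{Re}\sum_jz^0_jd_j\in\mathcal Q$. The quotient
$$\Delta(A,t,Y)=t^{-2}|H(A+tY)-H(A)|^2$$
is a polynomial. We claim that, for $t\ge0$ and $|Y|=1$,
$$\Delta(A_0,t,Y)=0\quad\Longrightarrow\quad q_{A_0}(Y)>0.\tag{10}$$
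Indeed, the hypothesis gives $N(Y)=0$. Thus $Y=[(z_j^0w_j)_j]$ with $w\ne0$, and $q_{A_0}(Y)=\operatorname{Re}\sum_jw_{j+1}w_{j+2}$.

If $t>0$, put $\zeta_j=1+tw_j$. Either $\zeta=0$, in which case $t^2q_{A_0}(Y)=3$, or $[\zeta]\in K$. In the second case,
$$t^2q_{A_0}(Y)=\operatorname{Re}\sum_j(\bar\zeta_j-\zeta_{j+1}-\zeta_{j+2}+1)=\sum_j(1-\operatorname{Re}\zeta_j)>0.$$
If $t=0$, then $w_{j+1}+w_{j+2}=\bar w_j$ for every $j$. This forces $\operatorname{Re}w=0$ and $\sum_jw_j=0$, whence $q_{A_0}(Y)=|w|^2/2>0$. This proves (10).

Choose $t_0$ such that
$$\Theta_4(B)\ge|q_{A_0}(B-A)|+|B-A|^2\quad\text{whenever }A_0\in K,\ |A-A_0|\le1,\ |B-A|\ge t_0.$$
By (10), compactness and uniform continuity, there are $\delta,c,r\in(0,1/2]$ such that
$$\Delta(A,t,Y)+\delta q_{A_0}(Y)\ge c\quad\text{for }A_0\in K,\ |A-A_0|\le r,\ 0\le t\le t_0,\ |Y|=1.$$
Put
$$\ell_A(B)=|H(A)|^2+2H(A)\cdot(H(B)-H(A))-\delta q_{A_0}(B-A),$$
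where the dot is the real inner product. Then $\ell_A(A)=f(A)$, and
$$f(B)-\ell_A(B)=|H(B)-H(A)|^2+\delta q_{A_0}(B-A)+\Theta_4(B).$$
The two preceding inequalities bound this below by $c|B-A|^2$, for $|B-A|\ge t_0$ and $|B-A|\le t_0$ respectively. □

**Theorem 9.** *Let $m,n\ge2$ and $m+n\ge5$. There is $\nu\in\mathcal P$, with barycenter $0$ and support in $\{|A|=2\}$, with the following property. For every $\varrho\in(0,1/2]$ there are polyconvex $F_0,F_1\in C^\infty$, satisfying (1) with $p=4$, such that*
$$F_0(A)=F_1(A)\quad\text{for }|A|\ge\varrho,$$
*and (W) holds for $(F_1,\nu)$ but fails for $(F_0,\nu)$. If $m\ge6$, one can take $\nu\in\mathcal G$.*

**Proof.** Transposition preserves $\mathcal P$ and polyconvexity, so we may assume $m\ge3$. Use the construction above, with $\mathbb F=\mathbb C$ if $m\ge6$ and $\mathbb F=\mathbb R$ otherwise.

Let $\nu$ be the measure on $K$ induced by Haar measure on the group $\{|z_j|=1,\ z_1z_2z_3=1\}$. The $z_j$ have mean zero and are pairwise independent. Each $2\times2$ minor of $[z]$ is either zero or real bilinear in two different $z_j$, and all higher minors vanish. Hence $\nu\in\mathcal P$ and $\bar\nu=0$.

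In the complex case, $\nu$ is the distribution of the gradient of the periodic map with components
$$\phi_j(x)=-ie^{ik_j\cdot(x_1,x_2)},\qquad j=1,2,3,$$
and all other components zero. So $\nu\in\mathcal G$ in that case.

Let $U=\{\operatorname{dist}(\cdot,K)<r\}$ and $V=\{|A|<\varrho\}$. These sets are at distance at least 1 from each other. Choose $\varepsilon\in(0,c/2)$ such that $\{f\le\varepsilon\}\subset U\cup V$. Take a smooth convex function $\gamma$ on $[0,\infty)$ with
$$\tfrac12\le\gamma'\le1,\qquad\gamma(0)>0,\qquad\gamma(t)=t\ \text{ for }t\ge\varepsilon.$$
Then $t\le\gamma(t)\le t+\varepsilon$. Define
$$F_1=\gamma\circ f,\qquad F_0=\begin{cases}f&\text{on }V,\\ \gamma\circ f&\text{outside }V.\end{cases}$$
Both functions are smooth, since $f>\varepsilon$ near $\partial V$, and both satisfy (1).

The function $F_1$ is polyconvex and attains its minimum $\gamma(0)$ on $K$, so (W) holds for it. On the other hand,
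$$\int F_0\,d\nu=\gamma(0)>0=F_0(0),$$
which violates (3).

It remains to prove that $F_0$ is polyconvex. Since $F_0\ge f$, it is touched from below by a polyaffine function wherever $F_0=f$. Every other point $A$ lies in $U$. At such a point, put
$$\ell=\gamma(f(A))+\gamma'(f(A))\,(\ell_A-f(A)).$$
Then $\ell(A)=F_0(A)$. Lemma 8 and the convexity of $\gamma$ give
$$\ell(B)\le\gamma(f(B))-\tfrac c2|B-A|^2.$$
Outside $V$, the right side is at most $F_0(B)$. For $B\in V$, it is at most $f(B)+\varepsilon-c/2\le F_0(B)$. □

**Corollary 10.** *Consider the assertion that (S) and (T) imply (W) for all $C^1$ integrands satisfying (1) and all measures in a given class. For the class $\mathcal P$, it is true if and only if $\min(m,n)=1$ or $m=n=2$. The same criterion holds for $\mathcal G$ and for $\mathcal L$, provided $\{m,n\}\ne\{2,3\}$.*

**Proof.** Combine Theorems 4(i), 7 and 9. In Theorem 9, the polyconvex integrand $F_0$ satisfies (S), and it satisfies (T) with $\ell=\gamma(0)$. □

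## 3. Examples

**Example 11.** This example shows why (I) had to be strengthened. Let $m=n=2$, $F=(\det A)^2+\Theta_4$, and
$$\nu=\tfrac14\delta_{\operatorname{diag}(4,1)}+\tfrac14\delta_{\operatorname{diag}(-2,1)}+\tfrac12\delta_{\operatorname{diag}(1,7)}.$$
This is a laminate of second order with barycenter $\operatorname{diag}(1,4)$. Condition (S) holds because $F$ is polyconvex.

At the three atoms, $F'(A):(A-\bar\nu)$ equals $-72$, $-12$ and $42$. Its mean is zero, so (I) holds. But $\int F\,d\nu=59/2>16=F(\bar\nu)$, so (W) fails. Placing the example in a $2\times2$ block covers all $m,n\ge2$.

**Example 12.** Let $m=3$ and $n=2$. The measure in Theorem 9 has four equal atoms, at $[z]$ for
$$z=(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1).$$
It satisfies the minors relations. For the smooth integrand $F_0$, conditions (S) and (T) hold and (W) fails. Thus $\mathcal G$ cannot be replaced by $\mathcal P$ in Theorem 4(iii).

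**Example 13.** Let $m=n=3$, $\Omega=(0,1)^3$ and $u_D=0$, and take $F$ and $\nu$ from Theorem 7. The couple $(0,\nu)$ is feasible in problem (2). It satisfies the relaxed Euler–Lagrange equation and conditions (S), (I) and (T). Nevertheless, the feasible couples $(0,(1-t)\nu+t\delta_0)$ have energy $tF(0)<0=\tilde\Phi(0,\nu)$ for all $t\in(0,1]$.

Let $u_j$ be a sequence bounded in $W^{1,\infty}$ whose gradients generate $\nu$. Both the stress $F'(\nabla u_j)$ and the energy–momentum tensor
$$\nabla u_j^TF'(\nabla u_j)-F(\nabla u_j)I$$
tend to zero in every $L^s(\Omega)$ with $s<\infty$. Yet no subsequence of $\nabla u_j$ converges in $L^1(\Omega)$. Thus the differential inclusion for stationary points of a strictly polyconvex $C^1$ integrand can support a non-trivial laminate, although the finite configurations of Ref. [6] are excluded.

## References

[1] J. Mach, On optimality conditions of relaxed non-convex variational problems, J. Math. Anal. Appl. 298 (2004) 157–170.

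[2] S. Demoulini, Young measure solutions for a nonlinear parabolic equation of forward-backward type, SIAM J. Math. Anal. 27 (1996) 376–403.

[3] T. Roubíček, Relaxation of vectorial variational problems, Math. Bohem. 120 (1995) 411–430.

[4] S. Müller, V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math. 157 (2003) 715–742.

[5] L. Székelyhidi Jr., The regularity of critical points of polyconvex functionals, Arch. Ration. Mech. Anal. 172 (2004) 133–152.

[6] C. De Lellis, G. De Philippis, B. Kirchheim, R. Tione, Geometric measure theory and differential inclusions, Ann. Fac. Sci. Toulouse Math. 30 (2021) 899–960.

[7] J. Hirsch, R. Tione, On the constancy theorem for anisotropic energies through differential inclusions, Calc. Var. Partial Differential Equations 60 (2021), Paper 86.

[8] V. Šverák, Rank-one convexity does not imply quasiconvexity, Proc. Roy. Soc. Edinburgh Sect. A 120 (1992) 185–189.

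[9] S. Müller, Variational models for microstructure and phase transitions, in: Lecture Notes in Math., vol. 1713, Springer, Berlin, 1999, pp. 85–210.

[10] J. Kristensen, On the non-locality of quasiconvexity, Ann. Inst. H. Poincaré Anal. Non Linéaire 16 (1999) 1–13.

[11] J. Jakimiuk, S. Kolasiński, M. Leśniak, Geometry of the atomic condition, arXiv:2607.22782, 2026.

[12] B. Dacorogna, Direct Methods in the Calculus of Variations, second ed., Springer, New York, 2008.

[13] D. Kinderlehrer, P. Pedregal, Characterizations of Young measures generated by gradients, Arch. Rational Mech. Anal. 115 (1991) 329–365.

[14] K. Astala, D. Faraco, Quasiregular mappings and Young measures, Proc. Roy. Soc. Edinburgh Sect. A 132 (2002) 1045–1056.

[15] V. Šverák, On Tartar's conjecture, Ann. Inst. H. Poincaré Anal. Non Linéaire 10 (1993) 405–412.
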